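\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Gb}{\mathbb G}
\newcommand{\Hb}{\mathbb H}
\newcommand{\Mb}{\mathbb M}
\newcommand{\Vb}{\mathbb V}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Nc}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Exact Worst-Case Rates of Convex M-Estimators and of the Adaptive
Sparse Group LASSO under Entrywise Smoothness}
\author{Claude}
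\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex M-estimation of $d\to\infty$ parameters from $T$ i.i.d.\
observations, under the usual moment and eigenvalue conditions and entrywise
bounds on the third derivatives of the loss. The rate $\sqrt{d/T}$ was known
in this setting when $d^4=o(T)$. We find its exact range. If the bounds hold
on balls of radius $O(\sqrt{d/T})$, the rate is guaranteed if and only if
$d^{7/2}=o(T)$. If they hold on a fixed ball, it is guaranteed if and only if
$d^{10/3}=O(T)$. Beyond these thresholds, and as long as $d^3=o(T)$, the
worst-case errors are of exact order $d^{5/2}/T$ and $d^{11/2}/T^2$
respectively. When the nonzero coefficients are bounded away from zero, a
suitably tuned adaptive Sparse Group LASSO has the same rates and selects the
true model, and no tuning improves the two slow rates. When $T=O(d^3)$, no
estimator is consistent over the class. For stationary ergodic data,
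$d^4=o(T)$ is necessary to guarantee consistency of the M-estimator.
\end{abstract}

\noindent{\it Keywords}: Consistency, Critical Dimension, Lower Bound, Model
Selection.

\section{Introduction}

A richly parameterized model is often fitted by minimizing a convex criterion
that has no regression structure. Its regularity is then checked one partial
derivative at a time, as in Cram\'er's classical conditions. We ask how many
parameters such entrywise conditions can support, and how large the error
becomes when there are too many.

Fan and Peng (2004) obtained the rate $\sqrt{d/T}$ for penalized likelihood
under entrywise conditions when $d^4=o(T)$. They found this restriction
strong, and suggested adding structure to the model in order to relax it.
Poignard (2016) studied the adaptive version of the Sparse Group LASSO (SGL)
of Simon et al.\ (2013), with weights in the manner of Zou (2006). His
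framework covers convex losses and dependent data, and it controls third
derivatives only on balls of radius $O(\sqrt{d/T})$. His Theorems 5.2 and 5.3
give the same rate under the same restriction, for the first step estimator
and for the penalized one. He attributes the restriction to the third order
term of the Taylor expansion.

Much larger dimensions are allowed under other hypotheses. These include a
regression structure (Portnoy, 1984), operator norm bounds on the derivatives
(Spokoiny, 2024; Lin et al., 2024), and a lower bound on the curvature
throughout a neighbourhood of the true parameter (Gauss and Nagler, 2024). A
third order tensor with bounded entries can have operator norm $d^{3/2}$.
Deducing the last two hypotheses from entrywise bounds therefore leads back
to $d^{3/2}\sqrt{d/T}\to0$, and we know of no weaker sufficient condition in
the entrywise setting. On the negative side, Portnoy (1988), Andresen and
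Spokoiny (2014) and Lin et al.\ (2024) show that a quadratic bias can destroy
the normal approximation of a low dimensional functional. Our examples use a
bias of this kind, but they concern the error of the whole vector.

In this paper we determine the worst-case Euclidean error of the M-estimator
for i.i.d.\ data and a convex loss, under the entrywise Assumptions
\ref{A1}--\ref{A5} below. It depends on the ball on which the third
derivatives are controlled.
\begin{center}
\begin{tabular}{lcc}
\hline
Regime & radius $O(\sqrt{d/T})$ & fixed radius\\
\hline
$d^{7/2}=o(T)$ & $\sqrt{d/T}$ & $\sqrt{d/T}$\\
$d^{10/3}=O(T)$ and $T=O(d^{7/2})$ & $d^{5/2}/T$ & $\sqrt{d/T}$\\
$d^{3}=o(T)$ and $T=O(d^{10/3})$ & $d^{5/2}/T$ & $d^{11/2}/T^2$\\
$T=O(d^3)$ & \multicolumn{2}{c}{no consistent estimator}\\
\hline
\end{tabular}
\end{center}
No logarithmic factor is lost. For $d=T^c$, the known range $c<1/4$ becomes
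$c<2/7$ in the first column and $c\le3/10$ in the second. The first column
has a jump: at $T=d^{7/2}$ the error passes from $d^{-5/4}$ to $d^{-1}$. If
the nonzero coefficients are bounded away from zero, a suitably tuned
adaptive SGL satisfies the same upper bounds and recovers the support. The
two slow rates are lower bounds for it under every tuning. The upper bounds
do not extend to all the dependent processes allowed by Poignard (2016), for
which we show that his condition $d^4=o(T)$ is sharp. We do not study
asymptotic normality.

The upper bounds rest on the fact that entrywise bounds control the Laplacian
of the gradient as well as they control its Frobenius norm. The criterion is
therefore nearly quadratic at an \emph{isotropic} Gaussian point. The
linearized estimator is not isotropic, so we complete it to such a point with
independent noise and then remove the noise by convexity. The lower bounds
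couple one coordinate to a Hadamard quadratic form, which detects the
anisotropy of the score.

Section 2 sets out the framework and Section 3 the optimality conditions.
Section 4 proves the upper bounds, and Section 5 constructs the examples.

\section{Framework and notations}

The dimension $d=d_T$ tends to infinity. The loss, the law of the data and
the true parameter $\theta_0\in\Rb^d$ may depend on $T$. We write
$\Gb_Tl(\theta)=T^{-1}\sum_{t=1}^Tl(\eps_t;\theta)$, and $\tilde\theta$ for
its minimizer over $\Rb^d$. Given a partition $\Gc_1,\dots,\Gc_m$ of the
coordinates and fixed $\eta,\mu>0$, the adaptive SGL $\hat\theta$ minimizes
\begin{equation}\label{sgl}
\Gb_Tl(\theta)+\frac{\lambda_T}{T}\sum_{j=1}^d\alpha_j|\theta_j|
+\frac{\gamma_T}{T}\sum_{k=1}^m\xi_k\|\theta^{(k)}\|,\qquad
\alpha_j=|\tilde\theta_j|^{-\eta},\quad \xi_k=\|\tilde\theta^{(k)}\|^{-\mu}.
\end{equation}
Here $\theta^{(k)}$ is the subvector indexed by $\Gc_k$, and an infinite
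weight forces the corresponding term to vanish. The supports of $\theta_0$
and $\hat\theta$ are $\Ac$ and $\hat\Ac$.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or
tensor, and $\|\cdot\|_\op$ the operator norm. The closed ball of radius $r$
about the origin is $\Bc(r)$, and $\mathbf 1$ is a vector of ones. Constants
$c,C>0$ do not depend on $T$. We fix a smooth $\chi:\Rb\to[0,1]$ equal to $1$
on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\begin{assumption}\label{A1}
For each $T$, the observations $\eps_1,\dots,\eps_T$ are i.i.d.
\end{assumption}
\begin{assumption}\label{A2}
The map $\theta\mapsto l(\eps_t;\theta)$ is strictly convex and $C^3$ on
$\Rb^d$, and $\Eb[\nabla l(\eps_t;\theta_0)]=0$.
\end{assumption}
\begin{assumption}\label{A3}
For a constant $K\ge1$, the eigenvalues of
$\Hb=\Eb[\nabla^2l(\eps_t;\theta_0)]$ and
$\Mb=\mathrm{Var}(\nabla l(\eps_t;\theta_0))$ lie in $[1/K,K]$. Moreover
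$\Eb[(\partial_il(\eps_t;\theta_0))^4]\le K$ and
$\Eb[(\partial_{ij}l(\eps_t;\theta_0))^2]\le K$ for all $i,j$.
\end{assumption}

Thus $\Vb=\Hb^{-1}\Mb\Hb^{-1}\preceq K^3I$. Put
\[
\nu=\sqrt{d/T},\qquad
\tau_T(r)=\max_{i,j,k}\Eb\Big[\sup_{\|\theta-\theta_0\|\le r}
|\partial_{ijk}l(\eps_t;\theta)|^2\Big].
\]
\begin{assumption}\label{A4}
For every fixed $C$, $\limsup_T\tau_T(C\nu)<\infty$.
\end{assumption}
\begin{assumption}\label{A5}
For some fixed $r_0>0$, $\limsup_T\tau_T(r_0)<\infty$.
\end{assumption}

\begin{remark}
Assumption \ref{A4} follows from Assumption 11 of Poignard (2016), read
uniformly in $T$. Assumption \ref{A5} is condition (G) of Fan and Peng (2004)
on a ball of fixed radius, and it implies Assumption \ref{A4} when $\nu\to0$.
Both use a separate envelope for each entry. Our examples satisfy the
stronger versions with a single nonrandom envelope.
\end{remark}

\section{Optimality conditions}

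The penalty in (\ref{sgl}) is differentiable in $\theta_j$ when
$\theta_j\ne0$. If $j\in\Gc_k$ and $\hat\theta_j\neq0$, the
Karush--Kuhn--Tucker conditions therefore give
\begin{equation}\label{kkt}
\partial_j\Gb_Tl(\hat\theta)+p_j=0,\qquad
p_j=\frac{\lambda_T}{T}\alpha_j\,\mathrm{sgn}(\hat\theta_j)
+\frac{\gamma_T}{T}\xi_k\frac{\hat\theta_j}{\|\hat\theta^{(k)}\|}.
\end{equation}
For the null coordinates we use a primal-dual witness, as in Wainwright
(2009). The estimator may lie outside the ball on which the loss is
controlled, so we bound the score by convexity alone.

\begin{lemma}\label{witness}
Under Assumption \ref{A2}, let $\check\theta$ minimize (\ref{sgl}) among the
vectors supported on $\Ac$, and let the penalty be $\Lambda$-Lipschitz on
that subspace. Put $g=\nabla\Gb_Tl(\check\theta)$. For $j\notin\Ac$, with
$e_j$ the $j$th basis vector,
\[
\nu|g_j|\le\Lambda\|\check\theta-\theta_0\|+(\nu+\|\check\theta-\theta_0\|)
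\max_\pm\|\nabla\Gb_Tl(\theta_0\pm\nu e_j)\|.
\]
If $|g_j|\le\lambda_T\alpha_j/T$ for all $j\notin\Ac$, then
$\hat\theta=\check\theta$.
\end{lemma}
\begin{proof}
Optimality gives $\|g_\Ac\|\le\Lambda$. Take
$\theta=\theta_0+\nu\,\mathrm{sgn}(g_j)e_j$. By monotonicity of the gradient,
\[
\nu|g_j|+g_\Ac'(\theta_0-\check\theta)_\Ac=g'(\theta-\check\theta)
\le\nabla\Gb_Tl(\theta)'(\theta-\check\theta),
\]
which is the first claim. For the second, choose subgradients of the group
norms that vanish outside $\Ac$. The $l^1$ subgradient then absorbs each
$g_j$ with $j\notin\Ac$, and the minimizer is unique by strict convexity.
\end{proof}

\section{Asymptotic properties}

Throughout this section, Assumptions \ref{A1}--\ref{A3} hold and $d^3=o(T)$.
We treat three cases, each with its own rate $r_T$.
\begin{center}
\begin{tabular}{lll}
(i) & Assumption \ref{A4} and $d^{7/2}=o(T)$: & $r_T=\nu$;\\
(ii) & Assumption \ref{A4}: & $r_T=\nu+d^{5/2}/T$;\\
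(iii) & Assumption \ref{A5}: & $r_T=\nu+d^{11/2}/T^2$.
\end{tabular}
\end{center}
We set $a=\min(d^{-3/2},\nu)$. Note that $T^{-1/2}=o(a)$ and
$r_T=o(T^{-1/6})$.

\begin{theorem}\label{upper}
In each of the cases (i)--(iii), $\tilde\theta$ exists with probability
tending to one and $\|\tilde\theta-\theta_0\|=O_p(r_T)$. The same holds for
the minimizer of $\Gb_Tl+P_T$, where $P_T$ is any random convex function with
Lipschitz constant $o_p(a)$.
\end{theorem}

The proof needs three lemmas. They use $d$ only as an upper bound for the
dimension, and so does the proof of the theorem. The first is a consequence
of the Gaussian Poincar\'e inequality and of integration by parts. Its part
(b) uses the Landau--Kolmogorov interpolation argument.

\begin{lemma}\label{gauss}
Let $s>0$ and $R=s\sqrt d$. Let $h$ be a vector-valued $C^2$ function on the
ball $\Bc(4R)$ of a space of dimension at most $d$. Suppose that $h(0)=0$,
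$Dh(0)=0$ and $\|D^2h\|+\|\Delta h\|\le L$. Then there is a compactly
supported $C^2$ function $\bar h$, equal to $h$ on $\Bc(3R)$, with
$\|D\bar h\|\le CLR$, such that for every $X\sim\Nc(0,\Sigma)$ with
$\Sigma\preceq s^2I$:
\begin{itemize}
\item[(a)] $\Eb\|D\bar h(X)-\Eb D\bar h(X)\|^2\le CL^2s^2$;
\item[(b)] $\Eb\|\bar h(X)\|^2\le CL^2s^4d$ and
$\|\Eb D\bar h(X)\|_\op\le CLsd^{1/4}$;
\item[(c)] if $\Sigma$ is a multiple of $I$, then
$\Eb\|\bar h(X)\|^2\le CL^2s^4$ and $\Eb\|D\bar h(X)\|^2\le CL^2s^2$.
\end{itemize}
The constant $C$ is absolute.
\end{lemma}
\begin{proof}
Take $\bar h(z)=h(z)\chi(\|z\|/R-2)$. Since $\|h\|\le CLR^2$ and
$\|Dh\|\le CLR$, we have $\|D\bar h\|\le CLR$ and
$\|D^2\bar h\|+\|\Delta\bar h\|\le CdL$ everywhere. Gaussian concentration
gives $\Pb(\|X\|>2R)\le e^{-d/2}$. Hence, for $\|w\|\le R$ and $0\le t\le1$,
\begin{equation}\label{avg}
\Eb\big[\|D^2\bar h(w+\sqrt tX)\|^2+\|\Delta\bar h(w+\sqrt tX)\|^2\big]
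\le CL^2.
\end{equation}
The Poincar\'e inequality now gives (a). Next, put
\[
\phi(w)=\Eb\bar h(w+X)-\bar h(w)
=\frac12\int_0^1\sum_{j,k}\Sigma_{jk}\,
\Eb[\partial_{jk}\bar h(w+\sqrt tX)]\,dt .
\]
As $\|\Sigma\|\le s^2\sqrt d$, (\ref{avg}) shows that
$\|\phi\|\le CLs^2\sqrt d$ and $\|D^2\phi\|\le CL$ on $\Bc(R)$. Taylor's
formula with step $t=sd^{1/4}\le R$ yields
\[
\|\Eb D\bar h(X)\|_\op=\|D\phi(0)\|_\op\le CL(s^2\sqrt d/t+t)\le CLsd^{1/4}.
\]
Another application of the Poincar\'e inequality gives
\begin{equation}\label{poinc}
\Eb\|\bar h(X)\|^2\le\|\phi(0)\|^2+s^2\,\Eb\|D\bar h(X)\|^2,
\end{equation}
which completes (b).

For (c), write $X=s_1Z$ with $Z$ standard normal and $s_1\le s$. The
integrand in $\phi$ is then $s_1^2\,\Eb[\Delta\bar h(w+\sqrt ts_1Z)]$, so
$\|\phi(0)\|\le CLs^2$. Differentiating the Gaussian density, we get
\[
\Eb D\bar h(X)=D\phi(0)=\frac{s_1}2\int_0^1t^{-1/2}\,
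\Eb[\Delta\bar h(\sqrt ts_1Z)Z']\,dt .
\]
Bessel's inequality $\|\Eb[GZ']\|^2\le\Eb\|G\|^2$ and (\ref{avg}) bound the
norm of this matrix by $CLs$. We conclude with (a) and (\ref{poinc}).
\end{proof}

\begin{lemma}\label{bonis}\emph{(Bonis, 2020, Theorem 1)}
Let $X_1,\dots,X_T$ be i.i.d.\ in $\Rb^d$, centred, with identity covariance
and $\Eb\|X_1\|^4<\infty$. The Wasserstein distance of order two between the
law of $T^{-1/2}\sum_tX_t$ and $\Nc(0,I)$ is at most
$14\,d^{1/4}\big\|\Eb[X_1X_1'\|X_1\|^2]\big\|^{1/2}T^{-1/2}$.
\end{lemma}

From now on, $F(z)=\Gb_Tl(\theta_0+z)$ and
$h(z)=\Eb[\nabla l(\eps_t;\theta_0+z)]-\Hb z$.

\begin{lemma}\label{expansion}
On an enlarged probability space there is a vector $Y\sim\Nc(0,\Vb/T)$ with
the following property. For any nonrandom $\varrho=O(1/d)$ with
$\tau_T(\varrho)=O(1)$,
\[
\zeta_T:=\sup_{\|z\|\le\varrho}\|\nabla F(z)-\Hb(z-Y)-h(z)\|=O_p(T^{-1/2}).
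\]
\end{lemma}
\begin{proof}
The standardized score $X_1=\Mb^{-1/2}\nabla l(\eps_1;\theta_0)$ has
$\Eb\|X_1\|^4\le Cd^2$. Lemma \ref{bonis} therefore provides $Y$ with
$\|\nabla F(0)+\Hb Y\|=O_p(d^{5/4}/T)=o_p(T^{-1/2})$. By Assumption \ref{A3},
$\varrho\|\nabla^2F(0)-\Hb\|=O_p(\varrho d/\sqrt T)=O_p(T^{-1/2})$.

What remains is, in coordinate $i$, the centred empirical mean of
\[
g_{i,z}(\eps)=\partial_il(\eps;\theta_0+z)-\partial_il(\eps;\theta_0)
-z'\nabla\partial_il(\eps;\theta_0).
\]
We have $g_{i,0}=0$. On $\Bc(\varrho)$, the map $z\mapsto g_{i,z}$ is
$\varrho W_i$-Lipschitz, where
$W_i^2=\sum_{j,k}\sup_{\|z\|\le\varrho}|\partial_{ijk}l(\eps;\theta_0+z)|^2$
has mean $O(d^2)$. Symmetrize, and apply Dudley's entropy bound on
$\Bc(\varrho)$ conditionally on the data. The supremum over $z$ of the
centred mean then has second moment at most $C\varrho^4(d/T)\Eb W_i^2$. The
sum over $i$ is $O(\varrho^4d^4/T)=O(1/T)$.
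\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $\varepsilon>0$. We shall find constants $c_0>0$ and $C_\varepsilon\ge2$
such that, with $\ell=C_\varepsilon r_T$ and for large $T$,
\begin{equation}\label{goal}
\Pb\Big(\min_{\|w\|=\ell}F(Y+w)-F(Y)\ge c_0a\ell/2\Big)\ge1-\varepsilon .
\end{equation}
Adding $P_T$ changes these differences by $o_p(a)\ell$. By the usual
convexity argument (Hjort and Pollard, 1993), a minimizer then exists within
distance $\ell$ of $\theta_0+Y$. As $\|Y\|=O_p(\nu)$, the theorem follows.

Put $\sigma^2=K^3/T$ in cases (i) and (ii). In case (iii), put $\sigma=c_1a$,
where the constant $c_1\in(0,1]$ will be chosen below. For large $T$ we have
$\Vb/T\preceq\sigma^2I$ in all cases. Set $s=2\sigma$, $R=s\sqrt d$ and
$\varrho=4R$. Then Lemma \ref{expansion} applies. Lemma \ref{gauss} applies
to $h$ with $L=K_1d^{3/2}$, for any constant $K_1\ge1$ that exceeds
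$2\tau_T(\varrho)^{1/2}$ for large $T$. In case (iii) we take
$K_1\ge2\tau_T(r_0)^{1/2}$, so that $K_1$ does not depend on $c_1$. Observe
that
\begin{equation}\label{small}
\begin{array}{ll}
L\sigma=o(1),\quad L\sigma^2=o(a)&\text{in cases (i) and (ii)},\\
L\sigma\le K_1c_1,\quad L\sigma^2\le K_1c_1^2a&\text{in case (iii)}.
\end{array}
\end{equation}
A centred Gaussian vector with covariance at most $\sigma^2I$ lies in
$\Bc(R)$ with probability tending to one.

\emph{Step 1: growth around a good point.}
Let $\delta=a/(4KK_1)$ and $c_0=1/(32K^2K_1)$. Then $L\delta\le1/(4K)$,
$c_0a=\delta/(8K)$, and $\delta\le R$ for large $T$. Call $x$ \emph{good} if
\[
\|x\|\le R,\qquad\|Dh(x)\|_\op\le1/(4K),\qquad\|h(x)\|+\zeta_T\le c_0a.
\]
For a good $x$, a unit vector $u$ and $0\le t\le\delta$, Taylor's formula
gives $\|h(x+tu)\|\le\|h(x)\|+t/(2K)$. Hence
\[
u'\nabla F(x+tu)\ge u'\Hb(x-Y)+\frac{\min(t,\delta)}{2K}-c_0a.
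\]
By convexity this inequality persists for $t>\delta$. Integrating it, we
obtain
\begin{equation}\label{growth}
F(x+w)-F(x)\ge w'\Hb(x-Y)+c_0a\|w\|\qquad\text{whenever }\|w\|\ge\delta.
\end{equation}

In case (i), parts (a) and (b) of Lemma \ref{gauss} give
\[
\|h(Y)\|=O_p(d^2/T)=o_p(a),\qquad
\|Dh(Y)\|_\op=O_p(d^{7/4}/\sqrt T)=o_p(1).
\]
So $Y$ is good with probability tending to one, and (\ref{growth}) proves
(\ref{goal}). We now turn to cases (ii) and (iii), where $Y$ need not be
good.

\emph{Step 2: completion to an isotropic point.}
Let $w$ be a measurable minimizer of $F(Y+w)$ on the sphere $\|w\|=\ell$. Let
$Z$ be standard normal and independent of the data and of $Y$. Define
\[
W=(\sigma^2I-\Vb/T)^{1/2}Z,\qquad x_\pm=Y\pm W\sim\Nc(0,\sigma^2I).
\]
By Lemma \ref{gauss}(c), (\ref{small}) and Markov's inequality, both points
$x_\pm$ are good with probability at least $1-\varepsilon/4$ for large $T$.
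In case (iii) this requires $c_1$ to be small enough.

Take $U=0$ in case (ii) and $U=\sigma Z$ in case (iii). Put $b=W-U$ and
\[
g(u)=F(Y+u+w)-F(Y+u),\qquad Q_\pm=F(x_\pm+b)+F(x_\pm-b)-2F(x_\pm).
\]
The point $x_\pm+w/2$ is the midpoint of $Y\pm U+w$ and $x_\pm\pm b$, and
$Y\pm U=x_\pm\mp b$. Convexity therefore gives
\[
2\{F(x_\pm+w/2)-F(x_\pm)\}\le g(\pm U)+Q_\pm .
\]
We add the two inequalities and apply (\ref{growth}). The terms
$\pm w'\Hb W$ cancel. When both points are good, we are left with
\begin{equation}\label{key}
2g(0)\ge2c_0a\ell-|g(U)+g(-U)-2g(0)|-Q_+-Q_-.
\end{equation}

\emph{Step 3: removal of $U$.}
There is nothing to prove in case (ii). In case (iii), let $M_{ijk}$ be the
sample mean of
$\sup_{\|\theta-\theta_0\|\le r_0}|\partial_{ijk}l(\eps_t;\theta)|$. The
variable
\[
\hat L=\Big(\sum_{i,j,k}M_{ijk}^2\Big)^{1/2}
+\Big(\sum_i\Big(\sum_jM_{ijj}\Big)^2\Big)^{1/2}
\]
has mean at most $L$. For large $T$ we have $5R+\ell\le r_0$. So, when
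$\|Y\|\le R$, we get $\|D^2g\|+|\Delta g|\le\hat L\ell$ on $\Bc(4R)$.
Conditionally on the data and $Y$, apply Lemma \ref{gauss}(c) to
$g(u)-g(0)-u'\nabla g(0)$. This gives
\[
\Eb\big[|g(U)+g(-U)-2g(0)|\,;\ \|Y\|\le R,\ \|U\|\le R\big]
\le CL\sigma^2\ell\le CK_1c_1^2a\ell .
\]
For $c_1$ small enough, independently of $C_\varepsilon$, the absolute value
in (\ref{key}) is thus at most $c_0a\ell/2$ with probability at least
$1-\varepsilon/4$ for large $T$. We now fix $c_1$.

\emph{Step 4: the second differences.}
The covariance of $b$ is at most $\omega^2I$, where $\omega=\sigma$ in case
(ii) and $\omega=K^3/(T\sigma)\le\sigma$ in case (iii). The latter follows
from $\sigma-\sqrt{\sigma^2-v}\le v/\sigma$ for $0\le v\le\sigma^2$. When
$x_\pm$ and $b$ lie in $\Bc(R)$,
\[
Q_\pm=\int_0^1b'\{\nabla F(x_\pm+tb)-\nabla F(x_\pm-tb)\}\,dt
\le2\zeta_T\|b\|+K\|b\|^2+\int_{-1}^1|b'D\bar h(x_\pm+tb)b|\,dt .
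\]
Each $x_\pm+tb$ is centred Gaussian with covariance at most $s^2I$. The
matrix $J=\Eb D\bar h(x_\pm+tb)$ satisfies $\|J\|\le CL\sigma\sqrt d$. By the
Cauchy--Schwarz inequality and Lemma \ref{gauss}(a),
\[
\Eb|b'D\bar h(x_\pm+tb)b|
\le(\Eb\|b\|^2\,\Eb\|Jb\|^2)^{1/2}+CL\sigma(\Eb\|b\|^4)^{1/2}
\le CL\sigma\,d\omega^2 .
\]
Hence $Q_\pm=O_p(d\omega^2+1/T)$, and $1/T\le a^2\le ar_T$. In case (ii),
$d\omega^2=K^3\nu^2=O(ar_T)$. In case (iii), $d\omega^2$ is of order
$d/(T^2a^2)$. This equals $a\,d^{11/2}/T^2$ if $a=d^{-3/2}$, and $1/T$ if
$a=\nu$. So $Q_\pm=O_p(ar_T)$ in both cases.

The variables $Q_\pm$ do not depend on $\ell$. For $C_\varepsilon$ large,
$Q_++Q_-\le c_0a\ell/2$ with probability at least $1-\varepsilon/4$. Then
(\ref{key}) gives $g(0)\ge c_0a\ell/2$, which proves (\ref{goal}).
\end{proof}

We now pass to the penalized estimator.

\begin{theorem}\label{upperSGL}
In any of the cases (i)--(iii), suppose that the nonzero coefficients of
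$\theta_0$ are bounded away from zero uniformly in $T$, and that
\begin{equation}\label{tuning}
\lambda_T+\gamma_T=o\big(\min(\sqrt T,\,T/d^2)\big),\qquad
\lambda_T/(Tr_T^{1+\eta})\to\infty .
\end{equation}
Then $\Pb(\hat\Ac=\Ac)\to1$ and $\|\hat\theta-\theta_0\|=O_p(r_T)$. The
choice $\lambda_T=\gamma_T=T^{1/3}$, $\eta\ge3$, $\mu>0$ satisfies
(\ref{tuning}) in all three cases.
\end{theorem}
\begin{proof}
By Theorem \ref{upper}, the weights of the active coordinates and groups are
bounded with probability tending to one. On the vectors supported on $\Ac$,
the penalty then has Lipschitz constant
$\Lambda\le C(\lambda_T+\gamma_T)\sqrt d/T=o(a)$. The submodel indexed by
$\Ac$ satisfies our assumptions with the same constants. Theorem \ref{upper}
thus gives $\|\check\theta-\theta_0\|=O_p(r_T)$, and $\check\theta$ has
support $\Ac$ with probability tending to one.

Assumption \ref{A4} gives $\|h(\pm\nu e_j)\|\le C\sqrt d\,\nu^2=o(\nu)$,
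uniformly in $j$. By Lemma \ref{expansion} with $\varrho=\nu$, we get
$\max_{j,\pm}\|\nabla F(\pm\nu e_j)\|=O_p(\nu)$. Lemma \ref{witness} now
shows that $\max_{j\notin\Ac}|g_j|=O_p(r_T)$. On the other hand,
$\alpha_j\ge\|\tilde\theta-\theta_0\|^{-\eta}$ for $j\notin\Ac$. By
(\ref{tuning}), $\hat\theta=\check\theta$ with probability tending to one.
The last claim follows from $d^3=o(T)$ and $r_T=o(T^{-1/6})$.
\end{proof}

\section{Limits of the double asymptotic}

In this section we set $a=d^{-3/2}$ and
\[
\psi(x)=a\sqrt{a^2+x^2},\qquad\text{so that}\quad
\psi''>0,\quad\psi''(0)=1,\quad|\psi'|\le a,\quad|\psi'''|\le3/a.
\]
If $u$ is a unit vector with entries $O(d^{-1/2})$, then
$\theta\mapsto\psi(u'\theta)$ has bounded third partial derivatives. Yet its
slope never exceeds $a$. All our examples exploit this.

\begin{theorem}\label{lower}
Let $d^3=o(T)$ and $\eta,\mu>0$.
\begin{itemize}
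\item[(i)] If $T=O(d^{7/2})$, there are models satisfying Assumptions
\ref{A1}--\ref{A4}, and $c>0$, such that
\[
\Pb\Big(\inf_{\lambda_T,\gamma_T\ge0}\|\hat\theta-\theta_0\|
\ge c\,d^{5/2}/T\Big)\to1 .
\]
\item[(ii)] If $T=O(d^{10/3})$, there are models satisfying Assumptions
\ref{A1}--\ref{A5}, with third partial derivatives bounded by a constant on
all of $\Rb^d$, and $c>0$, such that
\[
\Pb\Big(\inf_{\lambda_T,\gamma_T\ge0}\|\hat\theta-\theta_0\|
\ge c\,d^{11/2}/T^2\Big)\to1 .
\]
\end{itemize}
In both cases the loss is $C^\infty$, there are three groups, and
$\theta_0\in\{0,1\}^d$. The choice $\lambda_T=\gamma_T=0$ gives the same
bounds for $\tilde\theta$.
\end{theorem}

The two examples share one design, which we describe for large $T$. Let $n$
be the power of two with $d/8<n\le d/4$. Let $A$ be the Sylvester--Hadamard
matrix of order $n$. It is symmetric, has entries $\pm1$ and trace zero, and
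satisfies $A^2=nI$. Put $B=A/\sqrt n$.

The groups $\Gc_1,\Gc_2$ have size $n$, and $\Gc_3$ contains the other
coordinates. Take $\theta_0=(\mathbf 1,\mathbf 1,0)$ and
$z=\theta-\theta_0$. Let $u$ be the unit vector equal to $-n^{-1/2}$ on
$\Gc_1$ and to zero elsewhere. Write $x=u'z$ and $y=z^{(2)}$, and let
$z_\perp$ be the remaining orthogonal component of $z$. The loss is
\begin{equation}\label{model}
l(\eps;\theta)=f(x,y)+\tfrac12\|z_\perp\|^2-\eps'z,\qquad
\eps_t\sim\Nc(0,\Mb)\ \text{i.i.d.},
\end{equation}
where $\Mb$ is the identity except that its $\Gc_2$ block is $I+B/2$.
Finally, put
\[
\rho=\sqrt{n/T},\qquad\beta=8a/\rho^2\asymp T/d^{5/2}.
\]
In both parts of the theorem, $\sqrt n/\beta\to0$, $\beta=O(n)$ and
$\beta\rho\to0$.

The function $f$ will contain the term $-\beta x\,y'By$. At a typical value
of $y$, this term pushes $x$ with force about $4a$, which $\psi$ cannot
balance. The next lemma makes this precise, and shows that the penalty only
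adds to the force.

\begin{lemma}\label{push}
Suppose that (\ref{model}) satisfies Assumptions \ref{A1}--\ref{A4}. Let
$\vartheta=10^{-4}$ and $\beta\ell\le\vartheta$. Suppose that, for
$\|(x,y)\|\le\ell$,
\begin{equation}\label{template}
\partial_xf\le2a-\beta y'By+\vartheta\beta\|y\|^2,\qquad
\|\nabla_yf-y\|\le\vartheta\|y\|.
\end{equation}
Then, with probability tending to one, $\|\hat\theta-\theta_0\|>\ell$ for all
$\lambda_T,\gamma_T\ge0$.
\end{lemma}
\begin{proof}
Let $\bar\eps$ be the sample mean and $S=\bar\eps^{(2)}$. We have
$\Eb\|S\|^2=\rho^2$ and $\Eb[S'BS]=\rho^2/2$, and both quadratic forms have
variance $O(\rho^4/n)$. So, with probability tending to one,
\[
\|S\|\le2\rho,\qquad\beta S'BS\ge7a/2,\qquad|u'\bar\eps|\le a/2.
\]
By Theorem \ref{upper} we may also assume that
$\|\tilde\theta-\theta_0\|$ is below a sequence tending to zero. None of this
involves the tuning parameters.

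Suppose that $\|\hat\theta-\theta_0\|\le\ell$, and note that $\ell\to0$. On
$\Gc_1\cup\Gc_2$, the coordinates of $\tilde\theta$ and $\hat\theta$ are then
uniformly $1+o(1)$. The quantities $p_j$ of (\ref{kkt}) therefore lie in
$[\pi/2,2\pi]$, where $\pi=(\lambda_T+\gamma_Tn^{-(1+\mu)/2})/T$. With
$\Pi=\pi\sqrt n$, conditions (\ref{kkt}) give, at $\hat\theta$,
\begin{equation}\label{force}
\partial_xf\ge-a/2+\Pi/2,\qquad\|\nabla_yf-S\|\le2\Pi .
\end{equation}
By (\ref{template}), $\|y-S\|\le\vartheta\|y\|+2\Pi$. Put $s=\|y\|+\|S\|$.
Then $s\le6\rho+4\Pi$ and $\beta s\le2\vartheta$. Separating the cases
$\Pi\le\rho$ and $\Pi>\rho$, we get $\beta s^2\le800a+20\vartheta\Pi$. Since
$|y'By-S'BS|\le s\|y-S\|$, the first inequality of (\ref{template}) yields
\[
\partial_xf\le2a-7a/2+2\vartheta\beta s^2+2\Pi\beta s\le-a+\Pi/4 .
\]
This contradicts (\ref{force}).
\end{proof}

It remains to make $f$ convex without spoiling (\ref{template}) or the bounds
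on third derivatives. Let $\varsigma$ be the even function that vanishes on
$[-1,1]$ and has $\varsigma''(t)=t^{-2}e^{-1/(t-1)}$ for $t>1$, with
$\varsigma(1)=\varsigma'(1)=0$. It is smooth and convex, $\varsigma'$ is
bounded, and $\varsigma'''(t)=O(t^{-3})$. The function $\varsigma(\|\cdot\|)$
is convex, and its Hessian is positive definite outside the unit ball.

\begin{proof}[Proof of Theorem \ref{lower}(i)]
Start from
$f_0=\frac12\|y\|^2-\beta x\,y'By+8\beta^2x^2\|y\|^2$. For
$\beta|x|\le1/64$, its second derivative in the direction $(s,v)$ is at least
\[
\tfrac{31}{32}\|v\|^2-5\beta|s|\,\|y\|\,\|v\|+16\beta^2s^2\|y\|^2
\ge\tfrac14\|v\|^2 .
\]
The quartic term has large third derivatives, so we remove it near the
origin. For $\varrho>0$, the function
$q=8\beta^2x^2\|y\|^2\chi(\|(x,y)\|/\varrho)$ is supported in
$\Bc(2\varrho)$. By scaling, $\|\nabla^2q\|_\op\le C_1\beta^2\varrho^2$ for
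an absolute constant $C_1$. Choose $\varrho$ with
$\varrho^3=a/(12C_1\beta^2)$. Then
\[
(\beta\varrho)^3\asymp a\beta\to0,\qquad
(\varrho/\rho)^3\asymp1/(\beta\rho)\to\infty,
\]
and in particular $\varrho\ge a$. Set
\[
f_1=\psi(x)+a\sqrt{\varrho^2+x^2}+f_0-q .
\]
For $|x|\le2\varrho$, the second term has second derivative at least
$a/(12\varrho)=C_1\beta^2\varrho^2$, and $C_1\beta^2\varrho^2<1/4$ for large
$T$. So $f_1$ has a positive definite Hessian on $\Bc(R)$, where
$R=1/(64\beta)$. Put
\[
f=f_1\,\chi(2\|(x,y)\|/R)+K_T\,\varsigma(4\|(x,y)\|/R).
\]
By compactness of the shell between the radii $R/2$ and $R$, the Hessian of
$f$ is positive definite everywhere once $K_T$ is large enough. Moreover
$f=f_1$ on $\Bc(R/4)$, which contains $\Bc(\varrho)$.

On $\Bc(\varrho)$,
\[
f=\psi(x)+a\sqrt{\varrho^2+x^2}+\tfrac12\|y\|^2-\beta x\,y'By .
\]
Thus $\nabla f(0)=0$ and the eigenvalues of $\Hb$ lie in $[1,2]$. In the
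coordinates $\theta$, the third partial derivatives of the first two terms
are $O(a^{-1}n^{-3/2})=O(1)$. Those of the last term are at most
$2\beta/n=O(1)$. As $\varrho/\nu\to\infty$, Assumptions \ref{A1}--\ref{A4}
hold.

On $\Bc(R/4)$ we have
\[
\partial_xf\le2a-\beta y'By+C\beta^2|x|\,\|y\|^2,\qquad
\|\nabla_yf-y\|\le C\beta|x|\,\|y\| .
\]
So Lemma \ref{push} applies with $\ell=c/\beta\asymp d^{5/2}/T$, for a small
constant $c$.
\end{proof}

For part (ii), the cubic term itself has to be truncated. A Euclidean cutoff
would create large third derivatives. We use instead a smooth substitute for
$\|Ay\|_\infty$, together with the value of $y'Ay$.

\begin{proof}[Proof of Theorem \ref{lower}(ii)]
Now $\beta/n=O(n^{-1/6})$. Put $\kappa=n/\beta^2$, which tends to zero, and
rescale by $\bar x=\sqrt n\,x/\kappa$ and $\bar y=y/\kappa$. Define
\[
N=\Big(1+\sum_{i=1}^n(A\bar y)_i^{18}\Big)^{1/18},\qquad
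w=(\bar x,\ \bar y'A\bar y,\ N^2-1)\in\Rb^3,\qquad
E=\frac{\|\bar y\|^2}{1+\|\bar y\|^2}.
\]
The function $w_3$ is smooth, convex and nonnegative. Also
$\|\bar y\|\le\|A\bar y\|_\infty\le N$. For a large absolute constant $K_2$,
let
\[
\Phi(w)=-w_1w_2\,\chi(\|w\|/2)+K_2\,\varsigma(\|w\|),\qquad
\Psi=\bar x^2\chi(|\bar x|/2)\,E+K_2\,\varsigma(\bar x).
\]
We choose $K_2$ so that the following three properties hold. Each only has to
be enforced where $\|w\|$ or $|\bar x|$ lies in $[2,4]$.
\begin{itemize}
\item $\nabla^2\Phi(w)\succeq0$ for $\|w\|\ge2$.
\item $\partial_3\Phi(w)\ge0$ for $w_3\ge0$. Indeed, $\partial_3\Phi$ is
$w_3/\|w\|$ times $K_2\varsigma'(\|w\|)-\frac12w_1w_2\chi'(\|w\|/2)$.
\item $\partial^2_{\bar x}\Psi\ge2E$ for $|\bar x|\le4$.
\end{itemize}
The function we need is
\[
f=\psi(x)+\tfrac12\|y\|^2
+\kappa^3\Big\{\frac\beta n\,\Phi(w)+32\,\Psi\Big\}.
\]

\emph{Convexity.} We differentiate twice in the variables $(\bar x,\bar y)$,
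in the direction $(s,v)$. The term $\|y\|^2/(2\kappa^3)$ contributes
$\|v\|^2/\kappa$. The term $\Phi(w)$ contributes
\[
\dot w'\nabla^2\Phi\,\dot w+2\,\partial_2\Phi\;v'Av
+\partial_3\Phi\;v'\nabla^2w_3\,v,
\]
where $\dot w$ is the directional derivative of $w$. The last summand is
nonnegative. Since $\nabla\Phi$ is bounded and
$(\beta/n)\|A\|_\op=\kappa^{-1/2}$, the middle summand times $\beta/n$ is at
least $-C\kappa^{-1/2}\|v\|^2$. The first summand is nonnegative for
$\|w\|\ge2$. For $\|w\|<2$ it is at least $-2\dot w_1\dot w_2=-4s\,\bar y'Av$.
In that region $|\bar x|\le2$ and $\|\bar y\|^2\le N^2\le3$, so
$\|\bar y\|^2\le4E$. After multiplication by $\beta/n$, the first summand is
then at least
\[
-4\kappa^{-1/2}|s|\,\|\bar y\|\,\|v\|
\ge-\frac{\|v\|^2}{2\kappa}-32Es^2 .
\]
Next, $\|\nabla E\|^2\le4E$ and $\|\nabla^2E\|_\op\le C$. So $\Psi$
contributes at least $Es^2-C\|v\|^2$ for $|\bar x|\le4$, and it is convex for
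$|\bar x|>4$. Altogether, the second derivative of $(f-\psi)/\kappa^3$ is at
least
\[
\Big(\frac1{2\kappa}-C\kappa^{-1/2}-C\Big)\|v\|^2\ge\frac{\|v\|^2}{4\kappa}
\]
for large $T$. As $\psi''>0$, the Hessian of $f$ is positive definite.

\emph{Third derivatives.} On the term in braces, $\partial/\partial\theta_j$
acts as $-\kappa^{-1}\partial_{\bar x}$ for $j\in\Gc_1$, and as $\kappa^{-1}$
times a partial derivative in $\bar y$ for $j\in\Gc_2$. It is thus enough to
bound the third partial derivatives of that term in $(\bar x,\bar y)$. Those
of $\Psi$ are bounded by an absolute constant.

The entries of $A$ are $\pm1$. By H\"older's inequality, a partial derivative
of order $k\in\{1,2,3\}$ of $N^{18}$ is therefore at most
$Cn^{k/18}N^{18-k}$ in absolute value. It follows that
\[
|\partial^kw_i|\le Cn^{k/18}N^{2-k}
\]
for $i=3$. The same bound is immediate for $i=1,2$, because
$\|A\bar y\|_\infty\le N$ and $N\ge1$. The derivatives of $\Phi$ of order
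$j\in\{1,2,3\}$ are at most $C(1+\|w\|)^{1-j}\le CN^{2-2j}$. By the chain
rule, a third partial derivative of $\Phi(w)$ is a sum of boundedly many
terms, each at most
\[
CN^{2-2j}\prod_{i=1}^jn^{k_i/18}N^{2-k_i}=Cn^{1/6}/N,\qquad
k_1+\dots+k_j=3 .
\]
Since $(\beta/n)n^{1/6}=O(1)$, the third partial derivatives of the loss are
bounded on $\Rb^d$, uniformly in $T$.

\emph{Behaviour near the origin.} Let
$\ell=\kappa/(2\sqrt n)\asymp d^{11/2}/T^2$. On $\Bc(\ell)$ we have
$|\bar x|\le1/2$ and $\|A\bar y\|\le1/2$. Hence $|w_2|\le1/4$, $w_3\le1/4$
and $\|w\|<1$. No cutoff is active there, and
\[
f=\psi(x)+\tfrac12\|y\|^2-\beta x\,y'By
+\frac{32\beta^2x^2\|y\|^2}{1+\|y\|^2/\kappa^2}.
\]
So $\nabla f(0)=0$ and $\Hb=I$, and Assumptions \ref{A1}--\ref{A5} hold. As
$\beta\ell=\sqrt\kappa/2\to0$, (\ref{template}) holds for large $T$, and
Lemma \ref{push} concludes the proof.
\end{proof}

\begin{remark}
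The two rates can be read from the convexifying term $\beta^2x^2\|y\|^2$. It
balances the force of $\beta x\,y'By$ only at $x\asymp1/\beta$, which is the
first rate. Its third partial derivatives are of order $\beta^2x/\sqrt n$. If
they have to stay bounded, the construction stops at
$x\asymp\sqrt n/\beta^2$, which is the second rate.
\end{remark}

Theorem \ref{lower} concerns the estimators $\tilde\theta$ and $\hat\theta$.
The condition $d^3=o(T)$, in contrast, is needed by every method.

\begin{proposition}\label{minimax}
There are one loss and two laws, with true parameters $0$ and $\mathbf 1$,
that satisfy Assumptions \ref{A1}--\ref{A3} with $K$ absolute and have third
partial derivatives bounded by $6$ on $\Rb^d$, such that the following holds.
Any estimator of $\theta_0$ has error at least $\sqrt d/2$ with probability
at least $\frac14e^{-2T/d^3}$ under one of the two laws. Any estimator of
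$\Ac$ is wrong with at least this probability under one of them.
\end{proposition}
\begin{proof}
Let $v=\mathbf 1/\sqrt d$, $\phi(x)=\psi(x)+\psi(x-\sqrt d)$ and
\begin{equation}\label{flat}
l(\eps;\theta)=\phi(v'\theta)+\tfrac12\|\theta-(v'\theta)v\|^2-\eps'\theta .
\end{equation}
For $\theta_0\in\{0,\mathbf 1\}$, take
$\eps_t\sim\Nc(\phi'(v'\theta_0)v,I)$. The score at $\theta_0$ is standard
normal and $\phi''(v'\theta_0)\in[1,2]$, so the assumptions hold. The two
means differ by at most $2a$. The Kullback--Leibler divergence between the
two samples is thus at most $2Ta^2=2T/d^3$. By the Bretagnolle--Huber
inequality, the two error probabilities of any test sum to at least
$\frac12e^{-2T/d^3}$. Both claims follow by reduction to a test.
\end{proof}

\begin{corollary}
Let $d\to\infty$. The bound $\|\tilde\theta-\theta_0\|=O_p(\sqrt{d/T})$ holds
for all models satisfying Assumptions \ref{A1}--\ref{A4} if and only if
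$d^{7/2}=o(T)$. It holds for all models satisfying Assumptions
\ref{A1}--\ref{A3} and \ref{A5} if and only if $d^{10/3}=O(T)$. In either
class, an estimator that is consistent for all models exists if and only if
$d^3=o(T)$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{upper}, because
$d^{11/2}/T^2=\nu\,(d^{10/3}/T)^{3/2}$. If a condition fails, pass to a
subsequence along which it fails and either $d^3=o(T)$ or $T=O(d^3)$. In the
first case use Theorem \ref{lower}, noting that $d^{5/2}/T=\nu\sqrt{d^4/T}$.
In the second case use Proposition \ref{minimax}.
\end{proof}

The entries $\sqrt{d/T}$ in the table of Section 1 are attained by the
Gaussian sample mean, so all entries are now established. We finish by
showing that Assumption \ref{A1} cannot be replaced by stationarity and
ergodicity.

\begin{proposition}
Let $T=O(d^4)$. For each $T$ there are a strictly stationary ergodic process
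and a $C^\infty$ loss that satisfy Assumptions \ref{A2} and \ref{A3} and have
the following properties. The score at $\theta_0$ is a martingale difference,
the Hessian at $\theta_0$ is identically $I$, and all third partial
derivatives are bounded by $3$. Nevertheless,
$\liminf_T\Pb(\|\tilde\theta-\theta_0\|>1)>0$.
\end{proposition}
\begin{proof}
Let $(v_t)$ be the stationary Markov chain on $\{\pm d^{-1/2}\}^d$ that is
redrawn uniformly with probability $T^{-2}$ at each date, and otherwise stays
put. Let $X_t=Z_t+\sqrt d\,\zeta_tv_t$, where the $Z_t\sim\Nc(0,I)$ and
$\zeta_t\sim\Nc(0,1)$ are independent of each other and of the chain. We
observe $(v_t,X_t)$. The loss is (\ref{flat}), with $(v,\eps)$ replaced by
$(v_t,X_t)$ and with $\phi(x)=(1-a)\psi(x)+ax^2/2$. Then $\theta_0=0$ and the
score is $-X_t$. Its covariance is $2I$ and its coordinates are $\Nc(0,2)$.
The stated properties follow.

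With probability at least $1-1/T$, the chain keeps a single value $v$ over
the sample. In that event $\phi'(v'\tilde\theta)=v'\bar X$, which is
conditionally $\Nc(0,(d+1)/T)$. Since $|\phi'|\le2a$ on $[-1,1]$,
\[
\Pb(\|\tilde\theta\|>1)\ge(1-1/T)\,
\Pb\big(|\Nc(0,1)|>2\sqrt{T/d^4}\big).\qedhere
\]
\end{proof}

\begin{remark}
In this example the scores at $\theta_0$ are serially uncorrelated and the
Hessian there is constant. The covariance conditions used in the proof of
Theorem 5.2 of Poignard (2016) are therefore met. The restriction $d^4=o(T)$
in that theorem cannot be relaxed at its level of generality, even if only
consistency is sought.
\end{remark}

\section*{References}
\begin{small}
\begin{description}\setlength{\itemsep}{0pt}
\item Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile
semiparametric estimation. \emph{Electron.\ J.\ Stat.} 8. arXiv:1303.4640.
\item Bonis, T. (2020). Stein's method for normal approximation in
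Wasserstein distances with application to the multivariate central limit
theorem. \emph{Probab.\ Theory Related Fields} 178. arXiv:1905.13615.
\item Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a
diverging number of parameters. \emph{Ann.\ Statist.} 32, 928--961.
\item Gauss, J. and Nagler, T. (2024, revised 2026). Asymptotics for
estimating a diverging number of parameters, with and without sparsity.
arXiv:2411.17395.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of
convex processes. Preprint.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When
is it worthwhile to jackknife? Breaking the quadratic barrier for
Z-estimators. arXiv:2411.02909.
\item Poignard, B. (2016). Asymptotic theory of the Sparse Group LASSO. arXiv
preprint, November 2016.
\item Portnoy, S. (1984). Asymptotic behavior of M-estimators of $p$
regression parameters when $p^2/n$ is large. I. Consistency.
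\emph{Ann.\ Statist.} 12, 1298--1309.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for
exponential families when the number of parameters tends to infinity.
\emph{Ann.\ Statist.} 16, 356--366.
\item Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A
sparse-group lasso. \emph{J.\ Comput.\ Graph.\ Statist.} 22, 231--245.
\item Spokoiny, V. (2024). Finite sample expansions and risk bounds in
high-dimensional SLS models. arXiv:2404.14227.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and
noisy sparsity recovery using $\ell_1$-constrained quadratic programming
(Lasso). \emph{IEEE Trans.\ Inform.\ Theory} 55, 2183--2202.
\item Zou, H. (2006). The adaptive lasso and its oracle properties.
\emph{J.\ Amer.\ Statist.\ Assoc.} 101, 1418--1429.
\end{description}
\end{small}

\end{document}
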